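\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{simplified}{Theorem (simplified)}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Sym}{Sym}

\title{Sharp Sampling Thresholds for Tensorized Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix whose columns lie on an algebraic variety can often be completed by applying low-rank methods to the $p$th tensor powers of its columns. This requires the span of the tensorized data to be determined by its projections onto the observed coordinates. For a generic union of $K$ subspaces of dimension $r$ in $\R^d$, Ongie, Pimentel-Alarc\'on, Balzano, Willett and Nowak gave a sufficient number $m$ of observations per column. They conjectured that a weaker counting condition, which is necessary, also suffices. We prove the conjecture for $p=2$ and all $K,r,d,m$, and give the exact threshold in closed form. For every $p\ge3$ we show that the conjecture is false as stated, but true whenever $m>2p$ and $d\ge16^p\,mKr$. The last result needs no information about the Hilbert function of the union, and it applies even when a column reveals far fewer monomials than the rank of the tensorized matrix.
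\end{abstract}

\section{Introduction}

Data drawn from a union of low-dimensional subspaces may fill a matrix of full rank, and then low-rank matrix completion cannot recover missing entries. Low algebraic dimension matrix completion (LADMC) \cite{ladmc} replaces each column $x\in\R^d$ by $x^{\otimes p}$. The new columns span a \emph{tensorized subspace} $S$, whose dimension $R$ can be much smaller than the number $D=\binom{d+p-1}{p}$ of monomials. Observing $m$ entries of $x$ reveals $M=\binom{m+p-1}{p}$ entries of $x^{\otimes p}$, and many columns with the same pattern reveal the projection of $S$ onto these entries. The basic question is how large $m$ must be for these projections to determine $S$.

The main theorem of \cite{ladmc} says that if some set of $m^*$ coordinates yields more than $R$ monomials and a projection of dimension $R$, then $m=m^*+p$ is enough. For generic unions of subspaces, this leaves two gaps.
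\begin{itemize}
\item The theorem spends $p$ additional observations per column, and it requires projections that preserve the dimension of $S$. Numerical tests in \cite{ladmc} suggested that neither is needed, and led to the conjecture that $S$ is determined as soon as there are at least $D-R$ constraints.
\item The value of $m^*$ depends on the Hilbert function of the union. For this reason \cite{ladmc} obtains an explicit rate only when $p=2$, $r\le2$ or $K\le p$.
\end{itemize}
We close both gaps for quadratic tensorizations in every ambient dimension, and for higher orders above an explicit dimension.

\begin{simplified}
Consider a generic union of $K$ subspaces of dimension $r$ in $\R^d$, observed on all patterns of $m<d$ coordinates, and assume $R<D$.
\begin{itemize}
\item[(i)] Let $p=2$ and $K\ge4$. Then $S$ is identifiable if and only if $m(m+1)>Kr(r+1)$, with one exception: it is not identifiable when $d=m+1$ and $m(m+1)=Kr(r+1)+2$.
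\item[(ii)] Let $m>2p$ and $d\ge16^p\,mKr$. Then $S$ is identifiable if and only if the projection of the union onto $m$ coordinates satisfies a nonzero homogeneous equation of degree $p$.
\end{itemize}
\end{simplified}

The full statements are Theorem~\ref{thm:quad}, which also covers $K\le3$, and Theorem~\ref{thm:high}. In both settings they confirm the conjecture. It fails in general: for eight subspaces of dimension $23$ in $\R^{26}$, with $p=8$ and $m=25$, there are enough constraints but $S$ is not identifiable.

Section~\ref{sec:setup} restates the problem in terms of vanishing polynomials. Section~\ref{sec:theory} gives the counterexamples, the sufficient conditions and their consequences for completion. The two theorems are proved in the appendices.

\subsection{Related Work}

Variety models for matrix completion were proposed in \cite{vmc}, where a count of degrees of freedom suggested the criterion $M>R$. Related models and algorithms appear in \cite{fan,goyens}. The closest work to ours is \cite{ladmc}. We take from it the formulation, the criterion for identifiability and the necessary condition, and we follow the numbering of its arXiv version. We know of no later published progress on its conjecture. That paper builds on the theory of identifying a generic subspace from coordinate projections \cite{pbn}, which does not apply directly because $S$ is not generic. If one searches over unions of subspaces instead of tensorizing, $r+1$ observations per column suffice \cite{pn}.

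The use of vanishing polynomials and their derivatives to study unions of subspaces comes from generalized principal component analysis \cite{gpca}. Hilbert functions of generic unions were computed for projective lines in \cite{hh}, for degrees at least $K$ in \cite{derksen}, and for degree two in \cite{ccg}. The general case is largely open; see \cite{hht}. The dimensions of the spaces of quadrics in Appendix~\ref{app:quad} are therefore due to \cite{ccg}, and Lemma~\ref{lem:smooth} is a dimension count in the spirit of that paper. We give the arguments because we also need the singularities of these quadrics.

\section{Setup}\label{sec:setup}

Fix $p\ge2$. We regard a symmetric tensor as a homogeneous polynomial of degree $p$ in the basis vectors $e_1,\dots,e_d$, so that $v^{\otimes p}$ becomes $v^p$. Tensors are paired with forms $f(x)$ of degree $p$ by
\[
\langle f,v_1\cdots v_p\rangle=\tfrac1{p!}\,\partial_{v_1}\cdots\partial_{v_p}f,
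\qquad\text{so that}\qquad \langle f,v^p\rangle=f(v).
\]
For a projective variety $V\subset\R^d$, the tensorized subspace is $S=\operatorname{span}\{v^p:v\in V\}$. Its annihilator $I$ is the space of forms of degree $p$ that vanish on $V$, and $\dim I=D-R$.

A \emph{pattern} is a set $\omega\subset[d]=\{1,\dots,d\}$, of size $m$ unless stated otherwise. The projection $T_\omega$ of a tensor $T$ is obtained by setting $e_i=0$ for $i\notin\omega$. The annihilator of $S_\omega$ is the space $I_\omega$ of forms in $I$ that involve only the variables in $\omega$.

We call $S$ \emph{identifiable at $m$} if no other $R$-dimensional subspace has the same projections onto all patterns of size $m$. By \cite[Lemma 2]{ladmc}, this holds if and only if
\begin{equation}\label{eq:span}
I=J,\qquad\text{where}\quad J=\sum_{|\omega|=m}I_\omega .
\end{equation}
Dually, every tensor $T$ with $T_\omega\in S_\omega$ for all $\omega$ must lie in $S$. Identifiability at $m$ implies identifiability at every larger size.

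\subsection{Generic unions of subspaces}

Let $B=B_1\sqcup\dots\sqcup B_K$ be a set of $Kr$ column labels, divided into blocks of size $r$. For a matrix $a$ with columns $a^b$, $b\in B$, let $U_k$ be the span of the columns in block $k$. Write $S(a)$ and $I(a)$ for the spaces attached to $U_1\cup\dots\cup U_K$. If $a_\omega$ is the submatrix with rows in $\omega$, then $S(a)_\omega=S(a_\omega)$ and $I(a)_\omega=I(a_\omega)$.

We work over $\C$, and call parameters \emph{generic} if they are algebraically independent over $\Q$ and over any parameters chosen earlier. Our conclusions are rank conditions defined over $\Q$. They therefore hold for one generic matrix if and only if they hold for all generic matrices, if and only if they hold on a dense Zariski open set of real matrices.

For generic $a$, put
\[
R'=\dim S_\omega,\qquad h=\dim I_\omega=M-R'.
\]
These numbers depend only on $K,r,p,m$, and $h$ is nondecreasing in $m$. Let $\cO$ be the dense open set of $m$-row matrices $a$ for which $\dim I(a)$ takes its least value $h$. It is stable under invertible row operations and under changes of basis within each block.

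On $\cO$, the space $I(a)$ is the kernel of a polynomial matrix of constant rank, so locally it has a basis of regular functions of $a$. In particular it varies continuously. Also, suppose a linear system is assembled from such spaces and depends polynomially on parameters. Among the parameters for which all the matrices involved lie in $\cO$, its rank is largest at generic ones. We refer to this fact as \emph{semicontinuity}.

\section{Theory}\label{sec:theory}

\subsection{Limitations of prior theory}

Let $m_0$ be the least $m$ with $M>K\binom{r+p-1}{p}$. The explicit sufficient rate obtained in \cite[Corollary 2 and Proposition 3]{ladmc} is
\begin{equation}\label{eq:old}
m\ge\max\{m_0,2r\}+p,\qquad\text{provided $p=2$, $r\le2$ or $K\le p$.}
\end{equation}
On the other side, comparing dimensions in \eqref{eq:span} gives the necessary condition \cite[Corollary 1]{ladmc}
\begin{equation}\label{eq:count}
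\binom dm\,(M-R')\ \ge\ D-R .
\end{equation}
The conjecture of \cite[Section 3.4]{ladmc} is that \eqref{eq:count} is also sufficient for generic unions. The proof of \eqref{eq:old} uses only patterns that contain one fixed set of coordinates on which the projection is injective. Near the threshold \eqref{eq:count} there is no room for such a set, and when $R'<R$ no pattern is injective at all.

\subsection{The necessary condition is not always sufficient}

\begin{example}[Every $p\ge3$]\label{ex:small}
Take $K=r=1$, $d=p$ and $m=p-1$. Here $R=R'=1$ and $D=\frac{2p-1}{p-1}M$. Condition \eqref{eq:count} reads $9\ge9$ for $p=3$. For $p\ge4$ it follows from $4(M-1)\ge\frac73M$, since $M\ge15$. But the tensor $e_1\cdots e_p$ is not in $S$, and all its projections vanish. So $S$ is not identifiable.
\end{example}

In that example one monomial is never observed. The next one shows that excluding small $m$ does not repair the conjecture.

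\begin{example}[Every $p\ge8$, with $m>2p$]\label{ex:large}
Take
\[
K=p,\qquad d=\lceil(3/2)^p\rceil,\qquad r=d-3,\qquad m=d-1 .
\]
Since $d\ge3p$, the three-dimensional spaces of linear forms $U_k^\perp$ are independent. In suitable coordinates they are spanned by disjoint sets of variables, so $I=U_1^\perp\otimes\dots\otimes U_p^\perp$ has dimension $3^p$.

Let $\omega_i=[d]\setminus\{i\}$ and $H_{k,i}=\{l\in U_k^\perp:l(e_i)=0\}$. For $f\in I$, the derivative $\partial_{e_i}f$ is a sum of $p$ contractions of different multidegrees. It vanishes exactly when each of them does. Hence $I_{\omega_i}=\bigotimes_kH_{k,i}$ has dimension $2^p$, and \eqref{eq:count} holds by the choice of $d$.

For $j<i$, the spaces $I_{\omega_i}$ and $I_{\omega_j}$ share the line $\bigotimes_k(H_{k,i}\cap H_{k,j})$. For fixed $i$, these lines are spanned by $i-1\le2^p$ independently generic decomposable tensors in $I_{\omega_i}$. They are linearly independent, because decomposable tensors span that space. Therefore
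\[
\dim J\le\sum_{i=1}^d\bigl(2^p-(i-1)\bigr)=d\,2^p-\binom d2<3^p+2^p-\binom d2 .
\]
For $p\ge8$ we have $d\ge26$ and $\binom d2\ge\frac{25}{52}(9/4)^p>2^p$. Thus $J\ne I$. When $p=8$, there are $6656$ constraints and $6561$ are needed, but at most $6331$ are independent.
\end{example}

\subsection{Sufficient conditions for unique identifiability}

We start with an elementary observation about arbitrary varieties.

\begin{proposition}\label{prop:glue}
Suppose $\dim S_\tau=R$ for every set $\tau$ of $m^*$ coordinates. Then $S$ is identifiable at every $m\ge\max\{m^*+1,p\}$.
\end{proposition}

\begin{proof}
Suppose that for each pattern $\omega$ there is $s^\omega\in S$ with $(s^\omega)_\omega=T_\omega$. If $\omega$ and $\omega'$ differ by one exchange, then $s^\omega$ and $s^{\omega'}$ agree on at least $m^*$ coordinates, so they are equal. Exchanges connect all patterns, so all the $s^\omega$ equal one $s\in S$. Since $m\ge p$, every monomial is supported in some pattern. Hence $T=s$.
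\end{proof}

For a variety in generic coordinates, $\dim S_\tau$ depends only on $|\tau|$. In that case the proposition already replaces $m^*+p$ by $\max\{m^*+1,p\}$ in \cite[Theorem 1]{ladmc}. Our main theorems remove the last observation, and they drop the requirement that any projection be injective.

For quadratic tensorizations, define
\[
m_2=\begin{cases}
r+1,& K\le2\text{ and }(K,r)\ne(2,1),\\
3,&(K,r)=(2,1),\\
\lceil3r/2\rceil+1,&K=3,\\
\min\{m:m(m+1)>Kr(r+1)\},&K\ge4.
\end{cases}
\]
Call $(m,d)$ \emph{exceptional} if $m=m_2$, $d=m+1$ and $m(m+1)=Kr(r+1)+2$.

\begin{theorem}\label{thm:quad}
Let $p=2$, and consider a generic union of $K$ subspaces of dimension $r$ in $\R^d$. If $m<d$ and $R<D$, the following are equivalent:
\begin{itemize}
\item[(a)] $S$ is identifiable at $m$;
\item[(b)] the counting condition \eqref{eq:count} holds;
\item[(c)] $m\ge m_2$ and $(m,d)$ is not exceptional.
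\end{itemize}
\end{theorem}

If $m=d$ or $R=D$, then (a) and (b) hold trivially. So the conjecture is true for $p=2$ without restriction. The proof is in Appendix~\ref{app:quad}.

\begin{theorem}\label{thm:high}
Let $p\ge2$, $m>2p$ and $d\ge16^p\,mKr$. For a generic union of $K$ subspaces of dimension $r$ in $\R^d$, the following are equivalent:
\begin{itemize}
\item[(a)] $S$ is identifiable at $m$;
\item[(b)] the counting condition \eqref{eq:count} holds;
\item[(c)] $M>R'$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:high}. Its main step shows that one more coordinate is at least as useful as observing the data again after an elementary row operation. We then choose $O_p(mKr)$ operations for which the constraints degenerate to a span of monomials.

Let $\mu=\mu(K,r,p)$ be the least $m$ with $M>R'$. Thus $\mu$ is the least dimension in which $K$ generic $r$-dimensional subspaces lie on a hypersurface of degree $p$. Since $R'\le K\binom{r+p-1}{p}$, we always have $r<\mu\le m_0$.

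\begin{corollary}\label{cor:high}
Suppose $r\ge2p$ or $K\ge\binom{3p-1}{p}$; for each $p$, this excludes only finitely many pairs $(K,r)$. If $d\ge16^p\mu Kr$, then $S$ is identifiable at $m$ if and only if $m\ge\mu$. In particular, the conjecture holds for every $m$.
\end{corollary}

\begin{proof}
We have $\mu>2p$. This is clear if $r\ge2p$. In the other case it holds because no nonzero form of degree $p$ in $2p$ variables vanishes at $\binom{3p-1}{p}$ generic points. Now apply Theorem~\ref{thm:high} at $m=\mu$ and use monotonicity. For $m<\mu$ we have $h=0$ and $R<D$, so \eqref{eq:count} fails.
\end{proof}

\subsection{Implications for LADMC}

\subsubsection{Unique completion}

\begin{corollary}
In the setting of Theorem~\ref{thm:quad}, let $K\ge4$. Let $X$ have its columns in the union, each observed on $m$ coordinates. Suppose that, for each pattern, the tensorizations of the columns with that pattern span $S$. Then the tensorized matrix has exactly one completion of rank at most $R$ if and only if $m\ge m_2$ and $(m,d)$ is not exceptional.
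\end{corollary}

\begin{proof}
If the condition holds, then $R'=R$ by Lemma~\ref{lem:smooth} below. The column space $S'$ of a completion satisfies $S'_\omega\supset S_\omega$ for every $\omega$. Since $\dim S'\le R$, equality holds and $\dim S'=R$. Theorem~\ref{thm:quad} gives $S'=S$, and each column is determined because $S\to S_\omega$ is injective. If the condition fails, another $R$-dimensional subspace has the same projections, and all columns can be completed inside it.
\end{proof}

When $R'<R$, our theorems still recover $S$. Membership in $S$ then no longer determines a tensorized column by linear algebra alone.

\subsubsection{Tightness of bounds}

Table~\ref{tab} compares the exact thresholds with \eqref{eq:old}. For $K\le p$ we have $\mu=r+1$, since a product of $p$ linear forms vanishes on $K$ hyperplanes. For $p=2$, the formula for $m_2$ agrees with all $25$ thresholds found numerically in \cite[Table 1]{ladmc}.

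\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Case&Sufficient rate \eqref{eq:old}&Exact threshold\\
\midrule
$p=2$, $K=2$, $r\ge2$&$2r+2$&$r+1$\\
$p=2$, $K=3$, $r\ge2$&$2r+2$&$\lceil3r/2\rceil+1$\\
$p=2$, $K\ge4$&$m_0+2$&$m_0$\\
$p\ge3$, $2\le K\le p$&$\max\{m_0,2r\}+p$&$r+1$\\
$p\ge3$, $K>p$, $r\ge3$&not covered&$\mu\le m_0$\\
\bottomrule
\end{tabular}
\caption{Observations per column needed to identify $S$. For $p=2$, add one in the exceptional case. The last two rows assume the hypotheses of Corollary~\ref{cor:high}.}
\label{tab}
\end{table}

\section{Conclusion}

For generic unions of subspaces, counting constraints decides identifiability of the quadratic tensorization in every dimension. At higher orders it does so when $m>2p$ and $d\ge16^p\,mKr$, and Example~\ref{ex:large} shows that some hypothesis on $d$ is needed. We have not determined the exact threshold for $p\ge3$ outside this range. The main remaining case is $d\le Kr$, where the data matrix has full rank. There our contribution for $p\ge3$ is limited to Proposition~\ref{prop:glue} and Example~\ref{ex:large}. As in \cite{ladmc}, we have assumed that every pattern is available, and we have not tried to minimize the number of columns.

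\appendix

\section{Proof of Theorem \ref{thm:quad}}\label{app:quad}

Here $p=2$. We write $f(u,v)$ for the symmetric bilinear form with $f(v,v)=f(v)$. A \emph{common singular point} of a space of quadrics is a vector $v\ne0$ with $f(v,\cdot)=0$ for all $f$ in the space.

Write $m\to d$ if the generic union in dimension $d$ is identifiable at $m$. By \eqref{eq:span}, if $m\to n$ and $n\to d$, then $m\to d$.

\begin{lemma}\label{lem:step}
Suppose $h\ge1$, and the quadrics containing the generic union in $\C^m$ have no common singular point.
\begin{itemize}
\item[(i)] If $h\ge2$, then $m\to d$ for all $d\ge m$.
\item[(ii)] If $h=1$ and $m\ge3$, then $m\to d$ for all $d\ge m+2$.
\end{itemize}
\end{lemma}

\begin{proof}
In any dimension $d>m$ we have $\dim I\le h+D-M$, because $\dim I_{[m]}=h$. Suppose we find one matrix, with all its $m$-row submatrices in $\cO$, for which
\begin{equation}\label{eq:target}
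\dim J\ge h+D-M.
\end{equation}
By semicontinuity, the generic union then has $J=I$ and $\dim I=h+D-M$. So $I$ contains every quadric modulo quadrics in $x_1,\dots,x_m$. In particular, $\partial_{e_d}I$ contains every linear form. Thus $I$ has no common singular point and $\dim I\ge2$, so the hypothesis of (i) holds in dimension $d$. By transitivity, it suffices to establish \eqref{eq:target} for $d=m+1$ in case (i), and for $d=m+2$ in case (ii).

(i) Let $F$ be the space of quadrics containing a generic union in $\C^m$. We claim that for some basis $e_1,\dots,e_m$, the linear forms
\begin{equation}\label{eq:linear}
2f(e_i,x)+f(e_i)\,y,\qquad f\in F,\ i\in[m],
\end{equation}
span all linear forms in $(x_1,\dots,x_m,y)$.

Suppose not. Then for every basis they have a nontrivial common zero. Its $y$-coordinate is nonzero, since there is no common singular point. So for every basis there is a $v$ with $2f(e_i,v)=f(e_i)$ for all $i$ and $f$. Let $v'$ be such a vector for the basis $(2e_1,e_2,\dots,e_m)$. Then $w=v'-v$ satisfies
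\[
2f(w,\cdot)=f(e_1)\,l\qquad\text{for all }f\in F,
\]
where $l$ is the first element of the dual basis. Every pair $(e_1,l)$ with $l(e_1)=1$ arises in this way. The maps $f\mapsto f(e_1)l$ given by these pairs span $\operatorname{Hom}(F,(\C^m)^*)$, as one sees by scaling and taking limits. Hence the linear map $w\mapsto(f\mapsto2f(w,\cdot))$ sends $\C^m$ onto a space of dimension $hm$. This is impossible for $h\ge2$, which proves the claim.

Write the union in such a basis, and append the sum of the $m$ rows as row $m+1$. All $m$-row submatrices are row equivalent, so they lie in $\cO$. The form $y=x_{m+1}-\sum_{i\le m}x_i$ vanishes on the union. For $f\in F$, the form $f(x+ye_i)$ vanishes on the union and does not involve $x_i$. Thus $J$ contains $F$ and the differences $f(x+ye_i)-f(x)$, which are $y$ times the forms \eqref{eq:linear}. This gives $\dim J\ge h+m+1$, which is \eqref{eq:target}.

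(ii) The single quadric is nondegenerate, so we may choose coordinates in which it is $f=\sum_{i\le m}x_i^2$. Choose distinct nonzero numbers $t_1,\dots,t_m$. Append two rows so that
\[
y=x_{m+1}-\sum_{i\le m}x_i,\qquad z=x_{m+2}-\sum_{i\le m}t_ix_i
\]
vanish on the union. Again all $m$-row submatrices are row equivalent.

We compute modulo $J$. The forms $f(x)$, $f(x+ye_i)$ and $f(x+ze_i/t_i)$ each omit two variables and lie in $J$. Hence
\begin{equation}\label{eq:first}
2x_iy\equiv-y^2,\qquad 2x_iz\equiv-z^2/t_i .
\end{equation}
For $i\ne j$, put $w_{ij}=(t_jy-z)/(t_j-t_i)$. The form $x_i+w_{ij}$ involves neither $x_i$ nor $x_j$, so $f(x+w_{ij}e_i+w_{ji}e_j)\in J$. Expanding with \eqref{eq:first} gives
\[
2x_iw_{ij}+w_{ij}^2\equiv\frac{t_it_j}{(t_j-t_i)^2}\,g_i,\qquad\text{where } g_i=(y-z/t_i)^2 .
\]
Therefore $g_i+g_j\equiv0$ for all $i\ne j$. The three pairs in $\{1,2,3\}$ give $g_1\equiv g_2\equiv g_3\equiv0$. These three squares span the quadrics in $y,z$. By \eqref{eq:first}, $J$ also contains every $x_iy$ and $x_iz$. Together with $f$, this gives $\dim J\ge2m+4$, which is \eqref{eq:target}.
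\end{proof}

\begin{lemma}\label{lem:smooth}
If $K\ge4$ and $h>0$, then the generic union in $\C^m$ lies on a nondegenerate quadric, and $h=M-K\binom{r+1}2$.
\end{lemma}

\begin{proof}
Consider the tuples $(U_1,\dots,U_K,f)$ in which the subspaces come from a matrix in $\cO$ and the quadric $f$ vanishes on them. They form an irreducible variety of dimension $Kr(m-r)+h$, which is stable under permuting the subspaces. On a dense open subset, therefore, $\nu=\dim\ker f$ and $s=\dim(U_k\cap\ker f)$ are constant, and $s$ does not depend on $k$.

Put $t=r-s$. The image of $U_k$ in $\C^m/\ker f$ is totally isotropic of dimension $t$, so $g=m-\nu-2t$ is nonnegative. Also $2t+g>0$, since $f\ne0$.

Quadrics of corank $\nu$ depend on $M-\binom{\nu+1}2$ parameters. Given $f$, each $U_k$ is obtained by choosing a totally isotropic $t$-space in the quotient and then an $r$-space in its preimage. This takes
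\[
t(t+g)-\tbinom{t+1}2+r(\nu-s)=r(m-r)-s(t+g)-\tbinom{t+1}2
\]
parameters. Comparing dimensions gives the upper bound in
\begin{equation}\label{eq:sandwich}
M-K\tbinom{r+1}2\ \le\ h\ \le\ M-\tbinom{\nu+1}2-K\Bigl[s(t+g)+\tbinom{t+1}2\Bigr],
\end{equation}
and the lower bound holds because each subspace imposes at most $\binom{r+1}2$ conditions. If $\nu=0$, then $s=0$, the two bounds agree, and we are done.

Suppose $\nu\ge1$. Comparing the two ends of \eqref{eq:sandwich} gives $\nu(\nu+1)\le Ks(s+1-2g)$. So $s\ge1$ and $s+1-2g>0$, and
\[
(2\nu+1)^2\le1+K\bigl[(2s+1-2g)^2-(1-2g)^2\bigr]<K(2s+1-2g)^2 .
\]
Since $\sqrt K\le K/2$, we get $2\nu+1<K(s-g+\frac12)$. The right side of \eqref{eq:sandwich} equals
\[
t\Bigl[2\nu+1+2t+2g-Ks-\tfrac K2(t+1)\Bigr]+\tfrac g2\Bigl[2\nu+1+g-2Ks\Bigr].
\]
The first bracket is less than $(2-K)g+(2-\frac K2)t\le0$. The second is less than $K(\frac12-s)+(1-K)g<0$. As $t$ and $g$ are not both zero, $h<0$, a contradiction.
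\end{proof}

For two or three subspaces, the quadrics can have common singular points. We treat these cases directly.

\begin{lemma}\label{lem:few}
Let $I$ be the space of quadrics containing the generic union in $\C^n$.
\begin{itemize}
\item[(i)] If $K=2$ and $r\le n\le2r$, put $t=n-r$. Then $I=\{u^{\mathsf T}\Phi v:\Phi\in\C^{t\times t}\}$.
\item[(ii)] If $K=3$ and $3r/2\le n\le2r$, put $t=2n-3r$. Then $I=\{u^{\mathsf T}\Phi v:\Phi\in\C^{t\times t},\ \Phi^{\mathsf T}=-\Phi\}$.
\end{itemize}
Here $u_1,\dots,u_t,v_1,\dots,v_t$ are suitable independent linear forms. In both cases, $n-1\to n$ whenever $m_2<n\le2r$.
\end{lemma}

\begin{proof}
Any two of the spaces $U_k^\perp$ are independent, because $2(n-r)\le n$. So the quadrics vanishing on $U_1\cup U_2$ form $U_1^\perp\otimes U_2^\perp$. This proves (i).

In (ii), the three spaces $U_k^\perp$ span all linear forms. The relations $l_1+l_2=l_3$ with $l_k\in U_k^\perp$ therefore form a space of dimension $3(n-r)-n=t$, and this space injects into each $U_k^\perp$. Taking a basis of relations, we can write
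\[
U_1^\perp=\langle u\rangle\oplus W_1,\qquad U_2^\perp=\langle v\rangle\oplus W_2,\qquad U_3^\perp=\langle u+v\rangle\oplus W_3 .
\]
The forms $u,v$ and bases of the $W_k$ are $n$ in number and span all linear forms, so they are coordinates. An element of $U_1^\perp\otimes U_2^\perp$ vanishes on $U_3$ exactly when the substitution $v=-u$ kills it. This proves (ii).

For the last assertion, fix the union and choose the coordinate vectors $e_1,\dots,e_n$ generically, one at a time. Then $I_{[n]\setminus\{i\}}=I^{e_i}$, where $I^e=\{f\in I:\partial_ef=0\}$.

In (i) we have $t\ge2$, and $I^e$ is defined by $u(e)^{\mathsf T}\Phi=0$ and $\Phi v(e)=0$. It has codimension $2t-1$ when $u(e)$ and $v(e)$ are nonzero. In (ii) we have $t\ge4$, and $I^e$ is defined by $\Phi u(e)=\Phi v(e)=0$. It has codimension $2t-3$ when $u(e)$ and $v(e)$ are independent. In both cases the codimension is at most $n-1$.

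As $e$ ranges over these open sets, the spaces $I^e$ span $I$: they contain all matrices of rank one in (i), and all skew matrices of rank two in (ii). So each of $I^{e_2},\dots,I^{e_n}$ increases the dimension of the sum, unless the sum is already $I$. Hence $J=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
We already know that (a) implies (b). For $K\le3$, the equation $m_2(m_2+1)=Kr(r+1)+2$ holds only when $(K,r)=(3,2)$. This follows by substitution, using $m_2(m_2+1)\le3r(r+1)$ when $K=3$ and $r\ge4$.

\emph{(b) implies (c).} Suppose $m<m_2$. If $(K,r,m)=(2,1,2)$, then $h=1$, and \eqref{eq:count} fails because $\binom d2<\binom{d+1}2-2$ for $d\ge3$; this is \cite[Example 2]{ladmc}. In every other case $h=0$, so \eqref{eq:count} fails. For $K\le2$, the reason is that $m\le r$. For $K=3$, apply Lemma~\ref{lem:few} at $n=\lceil3r/2\rceil$, where $t\le1$. For $K\ge4$, apply Lemma~\ref{lem:smooth}.

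If $(m,d)$ is exceptional, the same two lemmas give $h=1$. Then the left side of \eqref{eq:count} is $m+1$, while $D-R\ge(M+m+1)-(M-1)=m+2$.

\emph{(c) implies (a).} If $m_2<m<d$, then $(m_2,d)$ is not exceptional. By monotonicity we may therefore take $m=m_2$.
\begin{itemize}
\item If $K=1$ or $(K,r)=(2,1)$, apply Proposition~\ref{prop:glue} with $m^*=Kr$.
\item If $(K,r)=(3,1)$, the quadrics in $\C^3$ are spanned by $x_1x_2$, $x_1x_3$, $x_2x_3$ in suitable coordinates. Apply Lemma~\ref{lem:step}(i).
\item If $(K,r)=(3,2)$, the only quadric in $\C^4$ is $u_1v_2-u_2v_1$, and $d\ge6$. Apply Lemma~\ref{lem:step}(ii).
\item If $K=2$ and $r\ge2$, or $K=3$ and $r\ge3$, Lemma~\ref{lem:few} gives $m_2\to n$ for $m_2\le n\le2r$. At $n=2r$ we have $t=r$, so the quadrics have no common singular point and span at least two dimensions. Lemma~\ref{lem:step}(i) gives $2r\to d$ for all larger $d$.
\item If $K\ge4$, then $m\ge3$, and Lemma~\ref{lem:smooth} provides a nondegenerate quadric. Lemma~\ref{lem:step} applies unless $h=1$ and $d=m+1$, which is the exceptional case.\qedhere
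\end{itemize}
\end{proof}

\section{Proof of Theorem \ref{thm:high}}\label{app:high}

Put $n=Kr$. Since $d>n$, we have $R=K\binom{r+p-1}p<D$. So (a) implies (b), and (b) implies (c). It remains to prove identifiability when $h>0$. If $m>n$, this follows from Proposition~\ref{prop:glue} with $m^*=n$. We therefore assume throughout that
\[
h>0,\qquad 2p<m\le n .
\]
Note that $h>0$ forces $m>r$.

\subsection{Equations in $m$ variables}

The first lemma says that the equations of a generic union satisfy no unexpected multilinear identities.

\begin{lemma}\label{lem:polar}
Let $b_1,\dots,b_s\in B$ with $0\le s\le p$, repetitions allowed. If $s=p$, assume that they do not all lie in one block. Then there are $a\in\cO$, $v\in\C^m$ and $f\in I(a)$ with $\langle f,a^{b_1}\cdots a^{b_s}v^{p-s}\rangle\ne0$.
\end{lemma}

\begin{proof}
Take a generic $m$-row matrix $a$. Let $p_0$ be the least degree of a nonzero form vanishing on its union, and let $G$ be the space of vanishing forms of degree $p_0$. Since $m\le n$ and $h>0$, we have $2\le p_0\le p$.

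Call a tuple $\theta$ of $K$ nonnegative integers, with sum $|\theta|\le p_0$, \emph{null} if
\[
\partial_{u_1}^{\theta_1}\cdots\partial_{u_K}^{\theta_K}g=0\qquad\text{for all $g\in G$ and all $u_k\in U_k$.}
\]
By genericity, every permutation of a null tuple is null. We claim that the only null tuples are the permutations of $(p_0,0,\dots,0)$.

Suppose not, and take a counterexample with the fewest nonzero entries, say $\theta_1\ge\dots\ge\theta_j>0$. Here $j\ge1$ because $G\ne0$. By minimality, $(\theta_1,\dots,\theta_{j-1},0,\dots,0)$ is not null. So for suitable $g$, $u_k$ and $v$, the form
\[
g'=\partial_v^{\,p_0-|\theta|}\,\partial_{u_1}^{\theta_1}\cdots\partial_{u_{j-1}}^{\theta_{j-1}}g
\]
is nonzero of degree $\theta_j$. It vanishes on $U_k$ for every $k\ge j$, because moving $\theta_j$ to position $k$ gives a null tuple. For $k<j$, choose a nonzero linear form $l_k$ vanishing on $U_k$. Then $l_1\cdots l_{j-1}g'$ vanishes on the union, so
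\[
p_0\le j-1+\theta_j\le|\theta|\le p_0 .
\]
Equality holds throughout. Since $\theta$ is a counterexample, $j\ge2$. It follows that $\theta_1=\dots=\theta_j=1$ and $j=p_0$, and that $l_j:=g'$ is linear.

Now consider all tuples $(l_1,\dots,l_j,a)$ of nonzero linear forms and a matrix, such that $l_{\min(k,j)}$ vanishes on block $k$ for every $k$. They form a vector bundle over an irreducible base, defined over $\Q$. We have just found a point of it lying over a generic matrix, so its generic points lie over generic matrices.

Let $u_k$ be the first column of block $k$. The function $\langle l_1\cdots l_j,u_1\cdots u_j\rangle$ is not identically zero on this bundle. To see this, take $l_k=x_k$, $u_k=e_{k+1}$ for $k<j$, $u_j=e_1$, and all other columns zero. So the function is nonzero at a generic point. There $l_1\cdots l_j\in G$, which contradicts the nullity of $\theta$. The claim follows.

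Now let $\theta_k$ be the number of $b_i$ in block $k$, and consider the formal monomial $T=v^{p-s}\prod_ku_k^{\theta_k}$. As $p_0\ge2$, it has a divisor $T'$ of degree $p_0$ that is not a power of a single $u_k$. Choose $u_k\in U_k$ and $v$ generically. By the claim, $\langle g,T'\rangle\ne0$ for some $g\in G$.

At most $p\le m$ distinct vectors occur in $T$, and they are independent, so we may extend them to a basis. In the dual coordinates, $g$ contains the monomial dual to $T'$. Multiplying $g$ by the monomial dual to $T/T'$ gives $f\in I(a)$ with $\langle f,T\rangle\ne0$.

With $v$ fixed, $f$ thus defines a nonzero functional on $\bigotimes_k\Sym^{\theta_k}U_k$. This is an irreducible representation of $\prod_kGL(U_k)$, so the functional is nonzero on some translate of $a^{b_1}\cdots a^{b_s}$. Changing the bases of the blocks accordingly proves the lemma.
\end{proof}

From now on, the labels in $B$ may also serve as row indices. A monomial of degree $p$ is \emph{pure} if all its variables have indices in a single block $B_k$, and \emph{mixed} otherwise.

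\begin{lemma}\label{lem:restrict}
Let $Z$ and $H$ be disjoint sets of row indices with $|Z|+|H|=m$ and $|H|>|Z\cap B|$. Fix a generic $\alpha\in\C^{Z\times B}$. For $\xi\in\C^{H\times B}$, let $\beta(\xi)$ be the matrix with columns
\[
(\alpha^b;\xi^b)\quad\text{for }b\notin Z,\qquad(e_b;0)\quad\text{for }b\in Z
\]
in $\C^Z\oplus\C^H$. Then $\beta(\xi)\in\cO$ for generic $\xi$. Moreover, the forms $f(x_Z,0)$, with $\beta(\xi)\in\cO$ and $f\in I(\beta(\xi))$, have the same span as the mixed monomials in $x_Z$.
\end{lemma}

\begin{proof}
For vectors $c_i\in\C^H$, $i\in Z$, put $\hat c_i=(0;c_i)$. Let $\beta_\infty$ be obtained from $\beta(\xi)$ by replacing column $b$ with $\hat c_b$ for each $b\in Z\cap B$. We first show that, for generic $(\alpha,\xi,c)$ and every mixed monomial $e^\nu$ supported in $Z$,
\begin{equation}\label{eq:open}
\beta_\infty\in\cO,\qquad\text{and}\qquad\langle f,\hat c^{\,\nu}\rangle\ne0\ \text{ for some }f\in I(\beta_\infty).
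\end{equation}
These conditions are open and defined over $\Q$, so one example is enough. Given $a\in\cO$ and $v\in\C^m$, an invertible row operation moves $v$ and all columns $a^b$, $b\in Z\cap B$, into $0\oplus\C^H$. This is possible because $|H|>|Z\cap B|$. The resulting matrix has the form $\beta_\infty$, which gives the first condition. For the second, take $a$ and $v$ from Lemma~\ref{lem:polar}, and let $\hat c_i$ be the image of $v$ for all $i\in Z\setminus B$.

Fix generic $\xi$ and $c$. For nonzero scalars $\tau_i$ and $\lambda$, consider the shear
\[
\sigma(u;w)=\Bigl(u;\ w+\lambda\sum_{i\in Z}\tau_iu_ic_i\Bigr).
\]
Choose $\xi'$, depending on $\tau$ and $\lambda$, so that $\sigma\beta(\xi')$ has columns $(\alpha^b;\xi^b)$ for $b\notin Z$. Its other columns are $(e_b;\lambda\tau_bc_b)$. After dividing these by $\lambda\tau_b$, the matrix tends to $\beta_\infty$ as $\lambda\to\infty$. Hence $\beta(\xi')\in\cO$ for large $\lambda$, which proves the first assertion. Also, $I(\sigma\beta(\xi'))$ tends to $I(\beta_\infty)$.

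The forms $f(x_Z,0)$ contain no pure monomials, because $f$ vanishes on the span of the $e_b$ with $b\in Z\cap B_k$. It remains to show that a combination $T=\sum t_\nu e^\nu$ of mixed monomials supported in $Z$ is zero if all these forms annihilate it.

For such a $T$ and large $\lambda$, the space $I(\sigma\beta(\xi'))$ annihilates $\sigma T$. Since $\lambda^{-p}\sigma T$ tends to $\sum t_\nu\tau^\nu\hat c^{\,\nu}$, we obtain
\[
\sum_\nu t_\nu\tau^\nu\langle f,\hat c^{\,\nu}\rangle=0\qquad\text{for all }f\in I(\beta_\infty).
\]
This holds for all $\tau$, so each term vanishes. By \eqref{eq:open}, every $t_\nu$ is zero.
\end{proof}

\subsection{Trading coordinates for row operations}

Set
\[
\kappa=\binom{3p-2}{p},\qquad N=(p+1)(\kappa+1)mn,\qquad d_q=2p+n+(p+1)m+qN .
\]
For $0\le q\le p$, take sets of row indices $A\subset P\subset C$ with $|A|=p-q$ and $|P|=2(p-q)$. Write $e_A=\prod_{i\in A}e_i$. For $a\in\C^{C\times B}$, define
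\[
L(a)=\bigl\{T\in e_A\cdot\Sym^q\C^C:\ T_\omega\in S(a_\omega)\text{ for all patterns with }P\subset\omega\subset C\bigr\}.
\]
For generic $a$, its dimension depends only on $q$ and $|C|$. We denote it by $\ell_q(|C|)$. We will prove by induction on $q$ that, for all $d\ge d_q$,
\begin{equation}\label{eq:induct}
\ell_q(d)\le
\begin{cases}0,&q<p,\\ K\binom{r+p-1}{p},&q=p.\end{cases}
\end{equation}

For $q=0$, the tensor $T$ is a multiple of $e_A$. Choose a pattern $\omega\supset P$. After a general change of coordinates, a nonzero form contains every monomial. Since $\cO$ is stable under row operations, for generic $a$ some $f\in I(a_\omega)$ has $\langle f,e_A\rangle\ne0$. Hence $T=0$.

Now let $q\ge1$ and assume \eqref{eq:induct} for $q-1$. Applying it to $A\cup\{y\}\subset P\cup\{y,j\}$ gives the following uniqueness statement.
\begin{quote}
(U) Let $a$ be generic with $|C|\ge d_{q-1}$, and let $y,j\in C\setminus P$ be distinct. Suppose $T$ is divisible by $e_A$, that $T_{C\setminus\{y\}}=0$, and that $T_\omega\in S(a_\omega)$ for all patterns $\omega\supset P\cup\{y,j\}$. Then $T=0$.
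\end{quote}
Here we used that $T_{C\setminus\{y\}}=0$ means $T$ is divisible by $e_y$. In particular, deleting a coordinate outside $P$ is injective on $L(a)$. So $\ell_q(d)$ is nonincreasing for $d\ge d_{q-1}$.

\begin{lemma}\label{lem:trade}
Let $|C|=d_{q-1}$. For $t=1,\dots,N$, let $\eta_t$ be the operation that adds $c_t$ times row $j_t$ to row $y_t$, where $j_t,y_t\in C\setminus P$ are distinct. Put $\gamma_0=1$ and $\gamma_t=\eta_t\gamma_{t-1}$. For generic $(a,c_1,\dots,c_N)$,
\[
\ell_q(d_{q-1}+N)\le\dim\bigcap_{t=0}^N\gamma_t^{-1}L(\gamma_ta).
\]
\end{lemma}

\begin{proof}
Consider the sequences $a^{(0)},\dots,a^{(N)}$ in $\C^{C\times B}$ in which $a^{(t)}$ and $a^{(t-1)}$ agree outside row $y_t$. They form an affine space. Listing the initial rows and then the $N$ replacement rows identifies such a sequence with a matrix $\hat a$ with $|C|+N$ rows. To each sequence attach the space
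\[
\Lambda=\bigl\{(T^{(0)},\dots,T^{(N)}):\ T^{(t)}\in L(a^{(t)}),\quad T^{(t)}_{C\setminus\{y_t\}}=T^{(t-1)}_{C\setminus\{y_t\}}\bigr\}.
\]

First let $\hat a$ be generic. Each $a^{(t)}$ is a submatrix of $\hat a$ containing the rows in $P$. Projecting onto these row sets gives a map $L(\hat a)\to\Lambda$. It is injective, by (U) applied to one new row at a time. So the generic dimension of $\Lambda$ is at least $\ell_q(|C|+N)$.

Next take the special sequence $a^{(t)}=\gamma_ta$. Each of its terms is itself a generic matrix, so all the relevant submatrices lie in $\cO$. By semicontinuity, $\dim\Lambda\ge\ell_q(|C|+N)$ for this sequence as well.

Take an element of this $\Lambda$, and put $\Delta=T^{(t)}-\eta_tT^{(t-1)}$. The map $\eta_t$ fixes $e_i$ for all $i\ne j_t$, so $\Delta$ is divisible by $e_A$. It changes only coordinate $y_t$ of a vector, so $\Delta_{C\setminus\{y_t\}}=0$. If $\omega\supset P\cup\{y_t,j_t\}$, then $\eta_t$ commutes with projection onto $\omega$, so $\Delta_\omega\in S(a^{(t)}_\omega)$. By (U), $\Delta=0$.

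Thus $T^{(t)}=\gamma_tT^{(0)}$ for all $t$, and $\Lambda$ embeds in the stated intersection.
\end{proof}

\subsection{Completing the induction}

Let $|C|=d_{q-1}$. Inside $C\setminus P$, choose a copy of $B$ and $p+1$ sets $H_0,\dots,H_p$ of size $m$, all disjoint. A \emph{round} on $H_i$ consists of $mn$ operations: for each $y\in H_i$ and $b\in B$, add a multiple of row $b$ to row $y$. Perform $\kappa+1$ rounds on each $H_i$ in turn. This makes $N$ operations in all.

Let $Z$ range over the sets with $P\subset Z\subset C$ and $|Z\setminus P|=q$. Each $Z$ misses some $H_i$. Fix such an index $i=i(Z)$ and a subset $H_Z\subset H_i$ of size $m-|Z|$, and put $\omega_Z=Z\cup H_Z$. Since $|Z|=2p-q$ and $m>2p$,
\[
|H_Z|>q\ge|Z\cap B| .
\]
So Lemma~\ref{lem:restrict} applies to $Z$ and $H_Z$.

Every $T$ in the intersection of Lemma~\ref{lem:trade} is divisible by $e_A$ and satisfies
\begin{equation}\label{eq:system}
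\langle g\circ\gamma,T\rangle=0\qquad\text{for all }g\in I\bigl((\gamma a)_{\omega_Z}\bigr).
\end{equation}
Here $Z$ is arbitrary, and $\gamma$ is the accumulated operation at the end of any of the first $\kappa$ rounds on $H_{i(Z)}$. By semicontinuity, it is enough to bound the dimension of the solutions of \eqref{eq:system} in $e_A\cdot\Sym^q\C^C$ for one choice of $a$ and of the coefficients $c_t$. The only requirement is that the matrices $(\gamma a)_{\omega_Z}$ appearing in \eqref{eq:system} lie in $\cO$.

Let $\iota\in\C^{C\times B}$ be the matrix whose column $b$ is $e_b$. Choose generic matrices $\alpha\in\C^{C\times B}$ and $\xi_{i,1},\dots,\xi_{i,\kappa}\in\C^{H_i\times B}$. For small $\varepsilon\ne0$, take
\[
a=\iota+\varepsilon^2\alpha .
\]
Choose the coefficients so that the $j$th round on $H_i$ ends at $\gamma=1+\varepsilon\xi_{i,j}$ for $j\le\kappa$, where $\xi_{i,j}$ is padded with zeros, and so that the last round returns to the identity. This is possible because the rows in $B$ never change, so the coefficients of successive rounds add.

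Fix $Z$ and one of its rounds, with $\gamma=1+\varepsilon\xi$. The rows of $\gamma a$ in $Z$ are those of $a$. Its rows in $H_Z$ are those of $\varepsilon\xi+O(\varepsilon^2)$. In $(\gamma a)_{\omega_Z}$, multiply the rows in $Z$ by $\varepsilon^{-2}$, the rows in $H_Z$ by $\varepsilon^{-1}$, and the columns in $Z\cap B$ by $\varepsilon^2$. Call the result $\beta_\varepsilon$.

As $\varepsilon\to0$, the matrix $\beta_\varepsilon$ tends to the matrix $\beta(\xi)$ of Lemma~\ref{lem:restrict}, formed from rows $Z$ of $\alpha$ and rows $H_Z$ of $\xi$. This limit lies in $\cO$. Hence $(\gamma a)_{\omega_Z}\in\cO$ for small $\varepsilon\ne0$, as required.

Every $f\in I(\beta(\xi))$ is a limit of forms $f_\varepsilon\in I(\beta_\varepsilon)$. Undoing the row scaling and using homogeneity, we find that
\[
g_\varepsilon=f_\varepsilon(x_Z,\varepsilon x_{H_Z})\in I\bigl((\gamma a)_{\omega_Z}\bigr).
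\]
Since $\gamma\to1$, the constraint $g_\varepsilon\circ\gamma$ tends to $f(x_Z,0)$.

By Lemma~\ref{lem:restrict}, as $\xi$ varies, these limits span the mixed monomials in $x_Z$. That space has dimension at most $\kappa$, because $|Z|\le2p-1$. Each new generic $\xi$ enlarges the span until it is complete, so the $\kappa$ rounds are enough.

Every monomial of degree $p$ divisible by $e_A$ is supported in some $Z$. The limiting constraints therefore force $T$ to be a combination of pure monomials. If $q<p$, then $A$ is nonempty and disjoint from $B$, so no pure monomial is divisible by $e_A$. If $q=p$, there are $K\binom{r+p-1}p$ pure monomials. For small $\varepsilon$, the rank of \eqref{eq:system} is at least the rank of the limiting constraints, so the same bounds hold for the dimension of its solution space. Lemma~\ref{lem:trade} now gives \eqref{eq:induct} at $d=d_q$, and monotonicity gives it for all larger $d$. This completes the induction.

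\begin{proof}[Proof of Theorem \ref{thm:high}]
We have $2p+n+(p+1)m\le(p+3)mn\le p(p+1)mn$. Therefore
\[
d_p\le p(p+1)(\kappa+2)\,mn\le2^{p+1}\,2^{3p-1}\,mn=16^p\,mKr\le d .
\]
Take $q=p$, so that $A=P=\emptyset$. Then $L(a)$ is the space of all tensors $T$ with $T_\omega\in S_\omega$ for every pattern. It contains $S$, and by \eqref{eq:induct} its dimension is at most $R$. Hence $L(a)=S$, and $S$ is identifiable at $m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ccg} E.~Carlini, M.~V.~Catalisano and A.~V.~Geramita, \emph{Subspace arrangements, configurations of linear spaces and the quadrics containing them}, J. Algebra 362 (2012).

\bibitem{derksen} H.~Derksen, \emph{Hilbert series of subspace arrangements}, J. Pure Appl. Algebra 209 (2007).

\bibitem{fan} J.~Fan, Y.~Zhang and M.~Udell, \emph{Polynomial matrix completion for missing data imputation and transductive learning}, AAAI, 2020; arXiv:1912.06989.

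\bibitem{goyens} F.~Goyens, C.~Cartis and A.~Eftekhari, \emph{Nonlinear matrix recovery using optimization on the Grassmann manifold}, arXiv:2109.06095, 2021.

\bibitem{hh} R.~Hartshorne and A.~Hirschowitz, \emph{Droites en position g\'en\'erale dans l'espace projectif}, Lecture Notes in Math. 961, Springer, 1982, pp.~169--188.

\bibitem{hht} X.~Hong, Y.-S.~Huang and M.~Tsakiris, \emph{A sublinear bound for the regularity of subspace arrangements}, arXiv:2607.18892, 2026.

\bibitem{ladmc} G.~Ongie, D.~Pimentel-Alarc\'on, L.~Balzano, R.~Willett and R.~D.~Nowak, \emph{Tensor methods for nonlinear matrix completion}, SIAM J. Math. Data Sci. 3 (2021); arXiv:1804.10266.

\bibitem{vmc} G.~Ongie, R.~Willett, R.~D.~Nowak and L.~Balzano, \emph{Algebraic variety models for high-rank matrix completion}, ICML, 2017.

\bibitem{pbn} D.~Pimentel-Alarc\'on, N.~Boston and R.~D.~Nowak, \emph{Deterministic conditions for subspace identifiability from incomplete sampling}, ISIT, 2015; arXiv:1410.0633.

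\bibitem{pn} D.~Pimentel-Alarc\'on and R.~D.~Nowak, \emph{The information-theoretic requirements of subspace clustering with missing data}, ICML, 2016.

\bibitem{gpca} R.~Vidal, Y.~Ma and S.~Sastry, \emph{Generalized principal component analysis (GPCA)}, IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005).

\end{thebibliography}

\end{document}
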